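# An approximation scheme for sequencing stochastic jobs against exact due dates

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider the single-machine problem of selecting and sequencing, at time zero, jobs with deterministic due dates. The processing times are independent and nonnegative, and they follow arbitrary finite distributions that are listed in the input. We present a deterministic polynomial-time approximation scheme for finding the fixed sequence that maximizes the expected weight of the on time jobs. It needs neither a faster machine nor later due dates.

The same algorithm handles job-dependent minimum success probabilities. For every fixed $\varepsilon>0$, it attains at least $1-\varepsilon$ times the optimum weight of stochastically on time jobs, while each accepted job misses its minimum success probability by at most $\varepsilon$. No agreeability or stochastic ordering is assumed. Both results extend to any fixed number of unrelated machines.

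We further show that the first problem is strongly NP-hard with unit weights. The second one is NP-hard to approximate within $n^{1-\theta}$, for every $\theta>0$, if the probabilities have to be met exactly.

**Keywords.** Scheduling, single machine, on time jobs, stochastic processing times, minimum success probability, dynamic programming, approximation scheme, NP-hardness.

## 1 Introduction

A firm that accepts an order makes a promise about work whose duration it does not yet know. It must decide which orders to take and in which sequence to handle them, and each accepted order puts all later ones at risk. We model the firm as a single machine and the orders as jobs $J_1,\dots,J_n$. Job $J_j$ has a random processing time $\pi_j$ and a due date $d_j$. The accepted jobs and their sequence are fixed at time zero, and $C_j$ denotes the resulting completion time of $J_j$.

There are two usual ways to judge such a decision. We can count the jobs that are *stochastically on time*, meaning that $P[C_j\le d_j]$ is at least a given *minimum success probability* $y_j$. Or we can take the expected number of jobs that are actually on time. Both objectives have weighted versions.

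For deterministic processing times the unweighted problem is solved by Moore (1968). The weighted problem is NP-hard (Karp, 1972), but it has a pseudo-polynomial algorithm (Lawler and Moore, 1969) and a fully polynomial approximation scheme (Sahni, 1976). These algorithms rely on two facts: the accepted jobs can be sequenced in earliest due date (EDD) order, and a single number describes the work accepted so far.

Both facts fail for stochastic processing times. Balut (1973) studies the first objective for normal distributions, and Kise and Ibaraki (1983) show that this case is NP-hard. Our starting point is the paper by van den Akker and Hoogeveen (2004), who ask for which distributions the deterministic methods can be retained. They succeed for gamma and negative binomial distributions with a common parameter. They also succeed for equally disturbed and normal processing times when due dates and minimum success probabilities are agreeable. Trietsch and Baker (2008) solve the unweighted problem for stochastically ordered processing times. For the second objective, Pinedo (1983) and Boxma and Forst (1986) identify optimal sequences in special cases, and van den Akker and Hoogeveen optimize over the subsequences of a prescribed order. In which order the jobs should be offered to a dynamic program is a question that they leave open for both objectives.

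Work on general distributions has concentrated on a common due date, which gives a stochastic knapsack problem. For the chance-constrained version, Bhalgat, Goel, and Khanna (2011) and Li and Yuan (2013) give approximation schemes that relax both the probability and the due date. De (2018) keeps the due date exact for Bernoulli sizes, for a common support of constant size, and for bounded kurtosis. For the expected weight, Dean, Goemans, and Vondrák (2008) obtain constant factors; see Barak and Talgam-Cohen (2026) for recent progress and Dean (2005) for individual due dates. The schemes of Bhalgat et al. and of Li and Yuan for this objective again extend the due date. These guarantees for the expected weight are measured against adaptive policies, whereas we compare with the best fixed sequence.

We show that no assumption on the shape of the distributions is needed. For independent, nonnegative, finitely supported processing times, arbitrary weights, and arbitrary due dates, we approximate both objectives within a factor $1-\varepsilon$ in polynomial time. The due dates are kept exactly. Minimum success probabilities, if there are any, are lowered by $\varepsilon$. To our knowledge, no approximation scheme for the expected weight with general distributions and exact due dates was known, even for a common due date.

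We replace each of the two deterministic facts by a weaker one that always holds. After the preparations of Section 2, we show in Section 3 that a near-optimal sequence can be built with a bounded number of unfinished batches, while the jobs decided upon form a bounded number of intervals of the EDD-order. In Section 4 we describe the accepted work by a random summary of logarithmically many bits. The dynamic program of Section 5 uses these summaries as its states. Section 6 contains the hardness results, and Section 7 concludes.

The summary combines several known ideas. Treating a few jobs exactly and the others by compound Poisson approximation follows Li and Yuan (2013). The tree that stores our samples is a variant of the q-digest of Shrivastava et al. (2004). Our martingale argument is of the kind that Ben-Eliezer and Yogev (2020) use to show that sampling withstands an adaptive adversary. Here the adversary is our own dynamic program, which would exploit any error that it could provoke.

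## 2 The problem and some preparations

The $\pi_j$ are independent and nonnegative, and each is given by a finite list of values and probabilities. All data are rational, and $0\le d_1\le\dots\le d_n$. To treat both objectives at once, we let $J_j$ pay a fee $v_j\ge0$ when it is accepted and a further amount $w_j\ge 0$ when it is on time.

**Definition 2.1** A *schedule* is a sequence of some of the jobs, executed from time zero without idle time. Write $s_j=P[C_j\le d_j]$. The *value* of the schedule is $\sum(v_j+w_js_j)$, summed over its jobs. It is *feasible* if $s_j\ge y_j$ for all its jobs, and *$\varepsilon$-feasible* if $s_j\ge y_j-\varepsilon$ for all its jobs. OPT is the largest value of a feasible schedule.

**Theorem 2.2** *For every fixed $\varepsilon>0$, an $\varepsilon$-feasible schedule of value at least $(1-\varepsilon)\mathrm{OPT}$ can be computed in deterministic polynomial time.*

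If all $w_j=0$, then we maximize the weight of the stochastically on time jobs. If all $v_j=y_j=0$, then we maximize the expected weight of the on time jobs; every schedule is then feasible, so nothing is relaxed. If only the $v_j$ vanish, then we have the problem of Section 5 of van den Akker and Hoogeveen, without a prescribed order.

We assume that $1/\varepsilon$ is an integer. A job with $y_j\le\varepsilon$ can always be appended to an $\varepsilon$-feasible schedule. For such a job we therefore put $y_j=v_j=0$, and at the very end we append it, if it is missing, to collect its fee. We also discard all jobs with $P[\pi_j\le d_j]<y_j$. Define
$$R=\max_j\,(v_j+w_jP[\pi_j\le d_j]).$$
Then $R\le \mathrm{OPT}$, and we may assume $R>0$. We further define the nondecreasing function
$$r_j(s)=\begin{cases}v_j+w_js&\text{if } s\ge\max\{0,\,y_j-\varepsilon\},\\ 0&\text{otherwise.}\end{cases}$$

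For a set $Q$ of jobs, $F_Q$ is the distribution function of $\sum_{j\in Q}\pi_j$. Inequalities between functions are meant pointwise. Replacing one factor at a time shows that
$$F_i\le G_i+\delta_i\ \ (i=1,\dots,k)\quad\Longrightarrow\quad F_1*\dots*F_k\le G_1*\dots*G_k+\textstyle\sum_i\delta_i . \tag{1}$$
This also holds for distributions with mass at $+\infty$.

We create slack by removing jobs at random. A *$\delta$-thinning* deletes each job with probability $\delta$. The deletions are pairwise independent, and they are independent of the processing times. If $Q'$ is what remains of $Q$, then $F_{Q'}$ refers to the given outcome of the thinning. Let $Z$ be the sum of $\min\{\pi_j,\tau\}$ over $Q$, over $Q'$, or over $Q\setminus Q'$. The terms are pairwise independent and lie in $[0,\tau]$, so
$$\operatorname{Var}Z\le\tau\,\mathbb E Z. \tag{2}$$

A job with a tiny success probability may have a huge weight. The next lemma shows that small additive errors in the distributions of the starting times are nevertheless harmless.

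**Lemma 2.3** *Consider a feasible schedule, and let $Q_j$ be the set of predecessors of $J_j$. For every $\theta>0$,*
$$\sum_j w_j\,\mathbb E\min\{F_{Q_j}(d_j-\pi_j),\theta\}\le 2\sqrt\theta\;\mathrm{OPT}.$$

**Proof.** Color the jobs independently with two equally likely colors. Each color class, in its inherited order, is a feasible schedule, so the two values add up to at most $2\,\mathrm{OPT}$.

Let $A$ contain the jobs in $Q_j$ that have the color of $J_j$, and let $\bar A=Q_j\setminus A$. Nonnegativity and independence give $F_{Q_j}\le F_AF_{\bar A}$, and hence $\sqrt{F_{Q_j}}\le (F_A+F_{\bar A})/2$. The sets $A$ and $\bar A$ are identically distributed. Averaged over the colorings, the success probability of $J_j$ in its own class is therefore at least $\mathbb E\sqrt{F_{Q_j}(d_j-\pi_j)}$. Multiply by $w_j$, sum over $j$, and use $\min\{u,\theta\}\le\sqrt{\theta u}$. □

## 3 A substitute for the EDD-order

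A dynamic program has to remember which jobs it has used. In EDD-order one index suffices for this. We obtain a similarly short description by separating the order in which jobs are decided upon from the order in which they are executed. Throughout, $\eta=(\varepsilon/20)^4$.

### 3.1 Plans

A *plan* builds a schedule by means of the following moves.

- *Open* a new, empty batch.
- *Decide* on an undecided job, by rejecting it or by putting it in an open batch.
- *Place* an open batch that has not been placed yet at the end of the schedule built so far. The batch remains open and can still receive jobs.
- *Close* an open batch that has been placed.
- Append an undecided job with $y_j=0$ to the schedule as a *solo job*. It then counts as decided.

At the end all jobs must be decided and all batches closed. The order within a batch is arbitrary.

Let $Q_b$ contain the jobs of the final schedule up to and including batch $b$. For a solo job $J_j$, let $Q_j$ contain its predecessors in the final schedule. The *contribution* of an accepted job $J_j$ is
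$$r_j\big(F_{Q_b}(d_j)-\eta\big)\ \text{ if it is in batch } b,\qquad w_j\,\mathbb E\big(F_{Q_j}(d_j-\pi_j)-\eta\big)^+\ \text{ if it is solo.} \tag{3}$$
No contribution exceeds $R$. The *value* of the plan is the sum of the contributions.

A plan has *width at most $\omega$* if, at all times, at most $\omega$ batches are open and the indices of the decided jobs form a union of at most $\omega$ intervals of $\{1,\dots,n\}$.

**Theorem 3.1** *There is an integer $\omega$, depending only on $\varepsilon$, such that every instance has a plan with at most $n$ batches, width at most $\omega$, and value at least $(1-\varepsilon/2)\mathrm{OPT}$.*

The rest of this section proves the theorem with
$$\Lambda=8/\eta^3,\qquad \Gamma=1+(2\Lambda+1)/\eta,\qquad \omega=19\Gamma/\eta^2 .$$

### 3.2 Dividing the time axis

Let $J_{[1]},\dots,J_{[\ell]}$ be an optimal schedule. For $k=0,\dots,\ell$, let $S_k$ be the total processing time of its first $k$ jobs, with distribution function $F_k$. Define
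$$\lambda_k(\tau)=\sum_{i\le k}\mathbb E\min\{\pi_{[i]}/\tau,1\}.$$
For $\tau=0$, we read $\min\{x/\tau,1\}$ as the indicator of $x>0$.

The *scale* $\tau_k$ is zero if $\lambda_k(0)\le\Lambda$. Otherwise it is the smallest number $2^z$, with $z\in\mathbb Z$, for which $\lambda_k(2^z)\le\Lambda$. The scales are nondecreasing in $k$. If $\tau_k>0$, then $\lambda_k(\tau_k)\ge\lambda_k(\tau_k/2)/2>\Lambda/2$.

**Lemma 3.2** *Fix $k$, and let $Q'$ be an $\eta$-thinning of the first $k$ jobs. With probability at least $1-\eta$, we have $F_{Q'}(t)\ge F_k(t+\tau_k)-\eta$ for all $t$.*

**Proof.** This is trivial if $\tau_k=0$. Otherwise, let $Z$ be the sum of $\min\{\pi_{[i]},\tau_k\}$ over the deleted jobs. Then $\mathbb EZ\ge\eta\Lambda\tau_k/2=4\tau_k/\eta^2$. By (2) and Chebyshev's inequality, $P[Z<\tau_k]\le4\tau_k/\mathbb EZ\le\eta^2$. By Markov's inequality, $P[Z<\tau_k\mid Q']\le\eta$ with probability at least $1-\eta$. Whenever $Z\ge\tau_k$, the remaining jobs take at most $S_k-\tau_k$ time. □

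We call the numbers $\eta,2\eta,\dots,1-\eta$ *levels*. For each level, we now determine how long a job can be postponed, depending on its due date.

**Lemma 3.3** *For each level $y$, the set $[0,\infty)$ can be partitioned into intervals $[g,g')$, called cells, that carry strictly increasing indices from $\{0,\dots,\ell\}$ and have the following properties.*

*(i) If $t$ lies in the cell with index $e$, then $F_e(t+\tau_e)\ge y$. Moreover, $e\ge k$ for every $k$ with $F_k(t)\ge y+\eta$.*

*(ii) If $\tau_k>0$, then each cell with index at least $k$ has a right endpoint that is infinite or a multiple of $\tau_k$.*

*(iii) A collection of cells with indices at most $k$, whose left endpoints are pairwise more than $2\tau_k$ apart, has at most $\Gamma$ members.*

**Proof.** Let $q_k=\min\{t:F_k(t)\ge y+\eta\}$. Let $\bar q_k$ be $q_k$ rounded down to a multiple of $\tau_k$, with $\bar q_k=q_k$ if $\tau_k=0$.

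We work in rounds, starting with $a=0$. Put $g=\min_{k\ge a}\bar q_k$, and let $k^*$ attain this minimum. Then
$$F_{k^*}(g+\tau_{k^*})\ge y+\eta. \tag{4}$$
Let $e$ be the largest index with $F_e(g+\tau_e)\ge y$, so that $e\ge k^*\ge a$. Start a cell with index $e$ at $g$. If $e=\ell$, then this cell extends to infinity. Otherwise, begin the next round with $a=e+1$.

The first cell starts at $\bar q_0=0$. For $k>e$ we have $q_k>g+\tau_k$, and hence $\bar q_k>g$. The left endpoints thus increase strictly, and we obtain a partition.

The first part of (i) holds by the choice of $e$. If $F_k(t)\ge y+\eta$, then $t\ge\bar q_k$. In turn, $\bar q_k$ is at least the left endpoint found in the round with $a\le k\le e$. This gives the second part.

A finite right endpoint of the cell with index $e$ equals $\bar q_i$ for some $i>e$. Since the positive scales are nondecreasing powers of two, (ii) follows.

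For (iii), disregard the cell with index $k$, if there is one. For each other cell in the collection, put $z=g+\tau_{k^*}$ and consider the event
$$S_{k^*}\le z<S_{e+1}.$$
We have $F_{e+1}(z)\le F_{e+1}(g+\tau_{e+1})<y$, so by (4) this event has probability at least $\eta$. The points $z$ of different cells are more than $\tau_k$ apart. The corresponding ranges of positions $k^*+1,\dots,e+1$ are disjoint, lie in $\{1,\dots,k\}$, and have the same order as the cells.

Suppose that $X$ of these events occur, and group them in consecutive pairs. From the beginning of the first range of a pair to the end of its second range, more than $\tau_k$ units of work are done. Different pairs use disjoint sets of jobs. Hence
$$\lfloor X/2\rfloor\le\sum_{i\le k}\min\{\pi_{[i]}/\tau_k,1\}.$$
It follows that $\mathbb EX\le2\Lambda+1$, so there are at most $(2\Lambda+1)/\eta$ such cells. □

### 3.3 The schedule

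Each cell of each level gets its own batch, with the index of the cell. We reject the jobs outside the optimal schedule. Now let $J_j=J_{[k]}$, with $s_j=F_k(d_j)$. If $s_j<\sqrt\eta$, then $y_j\le\varepsilon$, and hence $y_j=v_j=0$. We distinguish three cases.

1. *$s_j\ge\sqrt\eta$.* Take the level $y$ with $y+\eta\le s_j<y+2\eta$. Put $J_j$ in the batch of the cell of this level that contains $d_j$. By (i), its index is at least $k$.
2. *$s_j<\sqrt\eta$ and $F_{k-1}(d_j)\ge3\sqrt\eta$.* Take the cell of level $2\sqrt\eta$ that contains $d_j$. By (i), its index is at least $k-1$. If the index is at least $k$, then put $J_j$ in its batch. Otherwise make $J_j$ a solo job, and associate it with this cell.
3. *Otherwise,* reject $J_j$.

For $k=0,\dots,\ell$, the new schedule first executes $J_{[k]}$, if that is a solo job, and then the batches with index $k$. Consequently, the schedule up to and including a batch with index $e$ contains only jobs from $J_{[1]},\dots,J_{[e]}$. A solo job has no new predecessors.

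Next we apply an $\eta$-thinning, and we treat the deleted jobs as ordinary rejected jobs. Consider a job assigned to a batch of level $y$. By Lemma 3.2 and (i), with probability at least $1-2\eta$ it survives and contributes at least $r_j(y-2\eta)$. In case 1 this is at least
$$r_j(s_j-4\eta)\ge(1-4\sqrt\eta)(v_j+w_js_j).$$
In case 2 it is at least $w_j\sqrt\eta\ge w_js_j$.

For the other jobs, recall that $s_j=\mathbb EF_{k-1}(d_j-\pi_j)$. A surviving solo job contributes at least
$$w_js_j-w_j\,\mathbb E\min\{F_{k-1}(d_j-\pi_j),\,3\sqrt\eta\},$$
and in case 3 this expression is zero. By Lemma 2.3, the expected total contribution is therefore at least
$$(1-2\eta)\big(1-4\sqrt\eta-2\sqrt3\,\eta^{1/4}\big)\mathrm{OPT}\ \ge\ (1-10\eta^{1/4})\mathrm{OPT}=(1-\varepsilon/2)\mathrm{OPT}.$$
We fix an outcome of the thinning that attains this bound.

### 3.4 The order of the decisions

It remains to build this schedule with bounded width. For $k=0,\dots,\ell$, let $A_k$ be the union of the intervals $[g,g+2\tau_k]$, where $g$ runs over the left endpoints of the cells of all levels with index at most $k$. Put $A_{-1}=\emptyset$ and $A_{\ell+1}=[0,\infty)$. These sets increase with $k$.

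Fix $k\in\{0,\dots,\ell\}$. Within one level, take the smallest of these left endpoints, group it with those at distance at most $2\tau_k$, and repeat with the remaining ones. By (iii), this gives at most $\Gamma$ groups. Hence $A_k$ is a union of at most $\Gamma/\eta$ intervals, each of length at most $4\tau_k$.

We call a cell *active at $k$* in two situations:

- its index is at most $k$, and it is not contained in $A_k$;
- its index exceeds $k$, and it meets $A_k$.

A cell of the first kind is longer than $2\tau_k$, so by (iii) there are at most $\Gamma$ of them per level. Each of the intervals that make up $A_k$ meets at most six cells of the second kind per level. This follows from (ii) if $\tau_k>0$, and otherwise the interval is a single point. Thus at most $7\Gamma/\eta^2$ cells are active at $k$. None is active at $-1$ or at $\ell+1$.

The plan consists of stages $k=0,\dots,\ell+1$.

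**Stage $k$**

*Step 1.* Open the batches of all cells that have index $k$ or are active at $k$, unless they are open already.

*Step 2.* If $J_{[k]}$ is a solo job, then append it. Then place the batches with index $k$.

*Step 3.* Decide, in EDD-order, on all undecided non-solo jobs with $d_j\in A_k$.

*Step 4.* Close the open batches whose cells are not active at $k$.

After stage $k$, the open batches are exactly those of the cells active at $k$. A cell with index above $k$ that is active at $k-1$ is still active at $k$, so Step 4 closes only placed batches. Their cells are contained in $A_k$ and never become active again.

A job decided in Step 3 has $d_j\in A_k\setminus A_{k-1}$. If it belongs to a batch, then the cell of that batch contains $d_j$. This cell has index $k$, or has a smaller index and is active at $k-1$, or has a larger index and is active at $k$. In each case the batch is open. The plan is therefore valid, and at most $14\Gamma/\eta^2+1/\eta\le\omega$ batches are open at any time.

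Let $U_k$ be the set of decided jobs after stage $k$. It differs from $\{J_j:d_j\in A_k\}$ only in solo jobs. A solo job $J_{[i]}$ is associated with a cell of index $i-1$ that contains its due date. If it belongs to exactly one of the two sets and $i\ne k+1$, then this cell is active at $k$. Different solo jobs have different cells. Hence $U_k$ is a union of at most $\Gamma/\eta+7\Gamma/\eta^2+1\le9\Gamma/\eta^2$ intervals.

During stage $k$, the decided set is the union of $U_{k-1}$, at most one solo job, and an initial part of $U_k$ in EDD-order. It thus consists of at most $\omega$ intervals. Omitting the batches that stay empty completes the proof of Theorem 3.1. □

## 4 Summarizing stochastic processing times

We next need a short description of $F_Q$ that can be updated when a job joins $Q$. Rounding $F_Q$ to a few quantiles after each job does not work, because the errors accumulate. We use sampling instead, and we allow the description to be slightly optimistic, as long as a thinning makes up for it. Fix $\delta\in(0,1/2]$ with $1/\delta$ integral.

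**Definition 4.1** A distribution function $\hat F$ is *accurate for $Q$* if

(a) $F_Q\le\hat F+\delta$; and

(b) for every $\delta$-thinning $Q'$ of $Q$, we have $\hat F\le F_{Q'}+\delta$ with probability at least $1-\delta$.

Let $V$ consist of zero and all possible processing times, and put $N=|V|$.

**Theorem 4.2** *For fixed $\delta$ and any rational $\varphi\in(0,1)$, there is a randomized summary of a growing set $Q$ of jobs with the following properties.*

*1. The number of its states, including those passed during an insertion, and the number of steps of an insertion are polynomial in $n$, $N$, and $1/\varphi$. Its only random steps are draws of independent copies of processing times.*

*2. Each state between insertions determines a finitely supported distribution $\hat F$, its estimate. The estimate can be computed in time polynomial in the input size and $1/\varphi$.*

*3. Suppose that each inserted job is chosen with full knowledge of the past. There is a nonnegative martingale, the alarm, that starts at $\varphi$ and can be computed from the history in polynomial time. As long as the alarm has not reached 1, every estimate is accurate for the set inserted up to that moment.*

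### 4.1 The summary

Take a binary tree of height $h=\lceil\log_2N\rceil$ whose leaves are the elements of $V$ in increasing order, and attach an infinite path below each leaf. Each element of $V$ then has its own infinite path from the root. For a node $u$, let $x(u)$ be the largest element of $V$ whose path contains $u$. Put
$$L=1+32/\delta^4,\qquad\alpha=\delta/8,\qquad\rho=\alpha/(L+1),$$
and choose an integer $m=O(\log(2N/\varphi))$ with
$$m\ge\max\{h/\alpha,\ L/\alpha,\ 32(L+1)\alpha^{-2}\ln(2N/\varphi)\}.$$

A state consists of a threshold $\tau\in V$, a number $\hat M$, a set $B\subseteq Q$ of *big* jobs, and a set $T$ of marked nodes. Initially $\tau=\hat M=0$ and $B=T=\emptyset$. Define
$$\nu(t)=\sum_{j\in Q}P[\pi_j>t],\qquad M=\sum_{j\in Q}\mathbb E\min\{\pi_j,\tau\}=\int_0^\tau\nu(t)\,dt .$$
The number $\hat M$ approximates $M$. For $t\ge\tau$, we approximate $\nu(t)$ by
$$\hat\nu(t)=\sum_{j\in B}P[\pi_j>t]+\frac1m\,\big|\{u\in T:x(u)>t\}\big| .$$

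**Insertion of $J_j$**

*Step 1.* Add $J_j$ to $B$, and add $\mathbb E\min\{\pi_j,\tau\}$ to $\hat M$.

*Step 2.* While $\hat\nu(\tau)>L$, do the following. Let $\tau'$ be the next element of $V$. Add $(\tau'-\tau)\hat\nu(\tau)$ to $\hat M$, replace $\tau$ by $\tau'$, and unmark all nodes with $x(u)\le\tau$.

*Step 3.* If no job $J_i\in B$ has $P[\pi_i>\tau]\le\rho$, then stop. Otherwise, remove the first such job from $B$ and draw $m$ independent copies of $\pi_i$. For each drawn value above $\tau$, mark the unmarked node on its path that is closest to the root. Go to Step 2.

After Step 1 and after each iteration of Step 2, we round $\hat M$ down to a multiple of $\tau/(n+N)$. It equals zero as long as $\tau=0$. Note that $\tau'$ always exists, because $\hat\nu(\max V)=0$.

The estimate $\hat F$ is the distribution function of $(1-\delta/2)\hat M+\hat Y$, where
$$\hat Y=\sum_{j\in B}(\pi_j-\tau)^++\sum_{u\in T}\beta_u\,(x(u)-\tau).$$
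Here the $\beta_u$ are independent Bernoulli variables with mean $1/m$, independent of the $\pi_j$.

We count the states. Every marked node has $x(u)>\tau$. Hence $|T|\le Lm$ on entering Step 3, and $|T|\le(L+1)m$ at all times. All ancestors of a marked node are marked. A binary tree has at most $4^{s+1}$ such sets of size at most $s$, so the number of possibilities for $T$ is polynomial in $N/\varphi$. Furthermore, $|B|\le L/\rho$ at the end of an insertion, and thus $|B|\le L/\rho+1$ at all times. Finally, $\hat\nu\le n$ gives $\hat M\le2n\tau$, which leaves polynomially many values for $\hat M$. This proves property 1. Property 2 follows by enumerating the at most $N^{|B|}2^{|T|}$ outcomes that determine $\hat Y$.

### 4.2 The alarm

Fix $t\in V$. For each draw, let $I$ indicate that the drawn value exceeds $t$, and let $p$ be the probability of this given the past. Put $\sigma=\rho/8$ and define, over all draws so far,
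$$\Delta_t=\sum(I-p),\qquad \Psi_t^{\pm}=\prod\big(1\pm\sigma(I-p)\big).$$
Each $\Psi_t^\pm$ is a nonnegative martingale that starts at 1, however the jobs are chosen. The alarm is
$$\frac{\varphi}{2N}\sum_{t\in V}(\Psi_t^++\Psi_t^-).$$

**Lemma 4.3** *Suppose that the alarm has not reached 1. Then, except during the execution of Step 3, we have $|\hat\nu(t)-\nu(t)|\le2\alpha$ for all $t\ge\tau$, and $|\hat M-M|\le2\tau$.*

**Proof.** It suffices to consider $t\in V$ with $t\ge\tau$. Each draw above $t$ has marked its own node, which has $x(u)>t$ and is still marked. Hence $\sum I\le(L+1)m$, and
$$\sum(I-p)^2\le\sum(I+p)\le2(L+1)m+|\Delta_t| .$$
Suppose that $|\Delta_t|\ge\alpha m$. Since $\ln(1+z)\ge z-z^2$ for $|z|\le1/2$, one of the two signs gives
$$\ln\Psi_t^\pm\ge\sigma(1-\sigma)|\Delta_t|-2\sigma^2(L+1)m\ge\sigma\alpha m/4\ge\ln(2N/\varphi).$$
The alarm would then be at least 1. Therefore $|\Delta_t|<\alpha m$.

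A node with $x(u)>t$ may also have been marked by a draw that is at most $t$. Such a node is a proper ancestor of the leaf $t$, so there are at most $h\le\alpha m$ of them. Every job in $Q\setminus B$ has been drawn exactly $m$ times. Thus $|\hat\nu(t)-\nu(t)|\le(|\Delta_t|+h)/m\le2\alpha$.

This bound also held at all earlier iterations of Step 2. Since $\nu$ is constant between consecutive elements of $V$, these iterations have caused a total error of at most $2\alpha\tau\le\tau$ in $\hat M$. The at most $n+N$ roundings add at most $\tau$. □

### 4.3 Accuracy

We show that the bounds of Lemma 4.3 make the estimate accurate. The total processing time of $Q$ equals $Z+Y$, where
$$Z=\sum_{j\in Q}\min\{\pi_j,\tau\},\qquad Y=\sum_{j\in Q}(\pi_j-\tau)^+ .$$

We first compare $Y$ with $\hat Y$, using the following theorem of Le Cam (1960). Suppose that independent variables are nonzero with probabilities $p_i$. Then their sum is within total variation distance $\sum p_i^2$ of the compound Poisson distribution whose jump measure is the sum of their distributions restricted to the nonzero values.

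For the terms of $Y$ outside $B$, this error is at most $\rho\,\nu(\tau)\le\rho(L+1)=\alpha$. For the second sum in $\hat Y$, it is at most $|T|/m^2\le L/m\le\alpha$.

By Lemma 4.3, the tails of the two jump measures differ by at most $2\alpha$. Add atoms at zero to give both measures the same total mass $\mu>0$. After normalization, their distribution functions differ by at most $2\alpha/\mu$. Each compound Poisson variable is a sum of a Poisson number of jumps, and this number has mean $\mu$. Conditioning on it and applying (1) shows that the two compound Poisson distribution functions differ by at most $2\alpha$. Adding the common terms of the jobs in $B$, we obtain
$$\big|P[Y\le t]-P[\hat Y\le t]\big|\le4\alpha=\delta/2\quad\text{for all }t. \tag{5}$$

Next put $c=(1-\delta/2)\hat M$, and let $Z'$ be the part of $Z$ that survives a $\delta$-thinning. We claim that
$$P[Z<c]\le\delta^2/2\qquad\text{and}\qquad P[Z'>c]\le\delta^2/2. \tag{6}$$
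If $\tau=0$, then $Z=Z'=c=0$. Otherwise, the last increase of the threshold shows that $\nu(t)\ge L-1$ for all $t\in[0,\tau)$. Hence $M\ge32\tau/\delta^4$, and Lemma 4.3 gives
$$(1-3\delta/4)M\le c\le(1-\delta/4)M .$$
We have $\mathbb EZ=M$ and $\mathbb EZ'=(1-\delta)M$. By (2) and Chebyshev's inequality, both probabilities in (6) are at most $16\tau/(\delta^2M)\le\delta^2/2$.

Now (5) and (6) give
$$F_Q(t)\le P[Z<c]+P[c+Y\le t]\le\hat F(t)+\delta,$$
which is (a). By (6) and Markov's inequality, $P[Z'>c\mid Q']\le\delta/2$ with probability at least $1-\delta$. The total processing time of $Q'$ is at most $Z'+Y$. For these outcomes of the thinning we thus have
$$F_{Q'}(t)\ge P[c+Y\le t]-\delta/2\ge\hat F(t)-\delta$$
for all $t$, which is (b). This completes the proof of Theorem 4.2. □

## 5 The dynamic programming algorithm

Take $\omega$ from Theorem 3.1. Let $\delta$ be the largest power of $1/2$ for which $\gamma=(\omega+2)\delta$ is at most $\eta/4$. We use summaries with this $\delta$ and with
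$$\varphi=\frac{\delta}{n\,((n+1)^\omega+n)} .$$

When a job joins a batch, its predecessors may still be unknown. We therefore let each batch make promises, which are checked later.

Let $W$ contain the due dates and the atoms of all possible estimates; this set has polynomial size. A *profile* is a nondecreasing, right-continuous step function that is zero for negative arguments, takes its values in $\{0,\delta,2\delta,\dots,1\}$, and jumps only in $W$. There are at most $(|W|+1)^{1/\delta}$ profiles. We view a profile as a distribution that may have mass at $+\infty$.

### 5.1 States and moves

The algorithm carries out a plan of width at most $\omega$ with at most $n$ batches, which are numbered in the order of opening. A state records:

- the set of decided jobs and the number of batches opened so far;
- for each open batch $b$, its number, whether it has been placed, a summary of its contents, and two profiles $D_b$ and $G_b$;
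- for each subset $X$ of the open batches, a summary $\Sigma(X)$ of all accepted jobs that are not in a batch of $X$.

The profile $D_b$ is a promise about the length of batch $b$, and $G_b$ is a promise about its completion time.

In a given state, take the estimate of $\Sigma(X)$ with $X$ equal to the set of all open batches. Let $H$ be its convolution with the profiles $D_b$ of the placed open batches. Thus $H$ has at most $\omega+1$ factors. One represents the solo jobs and the closed batches, and the others represent the final contents of the placed open batches.

The moves are carried out as follows.

- *Opening $b$.* Choose $D_b$ and $G_b$. Start an empty summary for $b$, and let each $\Sigma(X\cup\{b\})$ be a copy of $\Sigma(X)$.
- *Rejecting $J_j$.* Only the decided set changes.
- *Putting $J_j$ in $b$.* Earn $\min\{R,\ r_j(G_b(d_j)-\gamma)\}$. Insert $J_j$ in the summary of $b$ and in each $\Sigma(X)$ with $b\notin X$.
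- *Appending a solo job $J_j$.* Earn $\min\{R,\ w_j\mathbb E(H(d_j-\pi_j)-\gamma)^+\}$. Then insert $J_j$ in each $\Sigma(X)$.
- *Placing $b$.* This is allowed only if $G_b\le H$, where $H$ is computed with $b$ counted as placed.
- *Closing $b$.* This is allowed only if $D_b$ is at most the estimate of the summary of $b$. Discard this summary and each $\Sigma(X)$ with $b\in X$.

Instead of making a move, we may *abandon* the run at a cost of $nR$.

We include the intermediate steps of the insertions among the states. This gives a Markov decision process with polynomially many states and moves, and with runs of polynomial length. Let $f$ denote the largest expected future earnings from a state, net of the cost of abandoning. We compute $f$ exactly in polynomial time by backward recursion, taking a maximum at each move and an average at each draw.

Since summaries are copied and discarded, we must check that Theorem 4.2 applies to them. Fix a set $X$ of at most $\omega$ batch numbers from $\{1,\dots,n\}$. Follow the summary indexed by those members of $X$ that have been opened so far, until a member of $X$ is closed. This is a single execution of the procedure of Section 4, with each inserted job chosen on the basis of the past. The same holds for the summary of each individual batch.

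Every summary that ever occurs belongs to one of these at most $(n+1)^\omega+n$ executions. Freeze the alarm of each execution when it reaches 1 or when the execution ends, and let $\Phi$ be the sum of the alarms. Then $\Phi$ is a nonnegative martingale with initial value at most $\delta/n$. We call a run *quiet* if it ends with $\Phi<1$. In a quiet run all estimates are accurate. By Markov's inequality, under any policy the run is quiet with probability at least $1-\delta/n$.

**Lemma 5.1** *In the initial state, $f\ge(1-\varepsilon/2)\mathrm{OPT}-2\delta R$.*

**Proof.** Follow the plan of Theorem 3.1, and abandon the run if a move is not allowed. We have to specify the promises. Let $I_b$ be the final contents of batch $b$ in this plan.

Consider all possible estimates $\hat F$ with $\hat F\ge F_{I_b}-\delta$; the estimate of the empty summary is one of them. Let $D_b$ be their pointwise minimum, rounded down to multiples of $\delta$. This is a profile with $D_b\ge F_{I_b}-2\delta$, and it is at most every estimate that is accurate for $I_b$.

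Let $G_b$ be the largest profile that jumps only at due dates and is at most $(F_{Q_b}-2\gamma)^+$. Then $G_b(d_j)\ge F_{Q_b}(d_j)-3\gamma$ for all $j$.

In a quiet run, every closing move is allowed. When $b$ is placed, property (a) and (1) give
$$H\ge F_{Q_b}-(2\omega+1)\delta\ge F_{Q_b}-2\gamma,$$
so this move is allowed too. Likewise, $H\ge F_{Q_j}-2\gamma$ when a solo job $J_j$ is appended. Since $4\gamma\le\eta$, each job earns at least its contribution (3).

A quiet run therefore earns at least the value of the plan, which is at most $nR$. Any other run has net earnings of at least $-nR$, and such runs have total probability at most $\delta/n$. The lemma follows. □

### 5.2 Constructing the schedule

We first fix the draws by the method of conditional expectations (see Raghavan, 1988).

**Lemma 5.2** *A quiet, completed run that earns at least $(1-\varepsilon/2-3\delta)\mathrm{OPT}$ can be found in deterministic polynomial time.*

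**Proof.** Consider the quantity
$$(\text{net earnings so far})+f(\text{current state})-nR\,\Phi .$$
By Lemma 5.1 and $R\le\mathrm{OPT}$, it starts at no less than $(1-\varepsilon/2-3\delta)\mathrm{OPT}>0$. An optimal move leaves it unchanged, and a draw leaves it unchanged in expectation. We always make an optimal move. At each draw we select, among the at most $N$ outcomes, one that does not decrease the quantity.

The quantity is then positive at the end. The net earnings of a run are at most $nR$, and they are at most zero if it is abandoned. Hence our run is completed and has $\Phi<1$. Its earnings are at least the final value of the quantity. □

**Proof of Theorem 2.2.** Take the schedule built by the run of Lemma 5.2, and apply a $\delta$-thinning with polynomially many equally likely outcomes. To obtain one, label the jobs with distinct elements $z_j$ of the smallest field of characteristic two with at least $\max\{n,1/\delta\}$ elements. Choose field elements $a$ and $a'$ uniformly and independently, and delete $J_j$ if $az_j+a'$ lies in a fixed subset that contains a fraction $\delta$ of the field.

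For each outcome, we convolve the distributions of the surviving jobs one by one. After each job we round the distribution function down to multiples of $\delta/n$, so that it has at most $n/\delta$ atoms. For each surviving job $J_j$, this gives a function $\tilde F_j$ that underestimates the distribution function of its starting time by at most $\delta$. Put $\tilde s_j=\mathbb E\tilde F_j(d_j-\pi_j)$, so that $s_j-\delta\le\tilde s_j\le s_j$.

Consider a job $J_j$ in batch $b$, and the function $H$ at the moment that $b$ was placed. Its factors correspond to a partition of $Q_b$ into at most $\omega+1$ sets. All batches were eventually closed, and the run is quiet. Hence each factor is at most an estimate that is accurate for the corresponding set.

By property (b) and (1), with probability at least $1-(\omega+2)\delta=1-\gamma$ the job survives and
$$G_b\le H\le F_{Q_b'}+(\omega+1)\delta .$$
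In that case $s_j\ge F_{Q_b'}(d_j)$, and therefore $\tilde s_j\ge G_b(d_j)-\gamma$.

For a solo job, the same argument shows that, with probability at least $1-\gamma$, it survives and $\tilde F_j\ge(H-\gamma)^+$. For either kind of job, $r_j(\tilde s_j)$ is then at least the amount that it earned in the run.

We select the outcome that maximizes $\sum r_j(\tilde s_j)$ over the surviving jobs. This sum is at least
$$(1-\gamma)(1-\varepsilon/2-3\delta)\mathrm{OPT}\ge(1-\varepsilon)\mathrm{OPT}.$$
Finally, we remove the jobs with $\tilde s_j<y_j-\varepsilon$. They add nothing to the sum, and removing them does not lower any other success probability. The remaining schedule is $\varepsilon$-feasible, and its value is at least the sum. □

### 5.3 Parallel machines and other distributions

Suppose that there are several machines, and that the distribution of $\pi_j$ depends on the machine. A schedule now fixes a sequence for each machine at time zero, using each job at most once.

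**Theorem 5.3** *Theorem 2.2 holds for any fixed number of unrelated machines.*

**Proof.** Define $R$ as a maximum over the pairs of a job and a machine on which this job alone is feasible. The proof of Lemma 2.3 is unchanged. In a plan, each batch and each solo job now belongs to a machine. We apply Subsections 3.2 and 3.3 to each machine of an optimal schedule.

In Subsection 3.4, we merge the positions $0,1,\dots$ of all machines into one list by nondecreasing scale, preserving the order on each machine. The entries of this list serve as stages and as cell indices. Earlier entries have a scale that is at most the current one, and later entries have a scale that is at least the current one. Hence (ii) and (iii) remain valid at the current scale, for each machine and level. The count of the decided intervals has one exceptional solo job per machine, namely the job at its next position. The width is thus bounded in terms of $\varepsilon$ and the number of machines.

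The dynamic program keeps the summaries $\Sigma(X)$ and the function $H$ for each machine separately, and $\varphi$ is divided by the number of machines. The remaining arguments are unchanged. □

For the stochastically on time objective (all $w_j=0$), finite support is only a matter of input format. Suppose that we can compute, for each nonnegative $\pi_j$, a finitely supported nonnegative variable whose distribution function is within $\varepsilon/n$ of the true one. By (1), this replacement changes each $s_j$ by at most $\varepsilon$. Running the algorithm with minimum success probabilities $(y_j-\varepsilon)^+$ then gives a $3\varepsilon$-feasible schedule of value at least $(1-\varepsilon)\mathrm{OPT}$. Given their quantiles, gamma, negative binomial, and truncated normal processing times can thus be mixed freely in one instance.

## 6 NP-hardness

We show that Theorem 2.2 cannot be strengthened in two natural ways. Both reductions use rare, long processing times, by which one job can affect each of its successors to a different degree.

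### 6.1 The expected number of on time jobs

We reduce from the following NP-complete problem (Karp, 1972).

**Feedback Arc Set.** Given a loopless directed graph on $\{1,\dots,n\}$ and an integer $k$, can the vertices be ordered such that at most $k$ arcs point backward?

Let $a_{ij}=1$ if there is an arc from $j$ to $i$, and let $a_{ij}=0$ otherwise. Put $c_{ij}=a_{ij}+2n-i-j$ and $\kappa=1/(16n^5)$. The numbers $c_{ij}$ lie in $[0,2n]$ and are nonincreasing in $j$. We can therefore let $\pi_i$ take its values in $\{0,2,3,\dots,n+1\}$ with
$$P[\pi_i>j]=\kappa c_{ij}\qquad(j=1,\dots,n).$$
We put $d_j=j$, $w_j=1$, and $v_j=y_j=0$. Rejected jobs can be appended without loss, so we consider sequences of all jobs.

Let $X$ be the number of nonzero processing times. If $X\le1$, then the indicator that $J_j$ is late equals the number of jobs $J_i$, up to and including $J_j$ in the sequence, with $\pi_i>j$. Otherwise the two quantities differ by at most $X\le X(X-1)$. Moreover, $\mathbb E[X(X-1)]\le(2n^2\kappa)^2$.

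The expected number of late jobs is thus within $4n^5\kappa^2=\kappa/4$ of $\kappa\sum c_{ij}$. Here the sum runs over all pairs for which $J_i$ equals or precedes $J_j$. This sum is the number of backward arcs plus a constant that does not depend on the sequence. Any sequence whose value is within $\kappa/4$ of OPT therefore minimizes the number of backward arcs. All numerators and denominators in the instance are polynomially bounded, and $\mathrm{OPT}\le n$. We have proved the following.

**Theorem 6.1** *Maximizing the expected number of on time jobs on a single machine is strongly NP-hard. It has no fully polynomial approximation scheme unless P = NP.*

### 6.2 Exact minimum success probabilities

We now reduce from Independent Set. Given a graph on $\{1,\dots,n\}$, put
$$d_j=(2n)^j,\qquad \kappa_j=(4n)^{-j},\qquad v_j=1,\qquad w_j=0,\qquad y_j=1/2 .$$
The variable $\pi_i$ takes its values in $\{0,2d_i,2d_{i+1},\dots,2d_n\}$. We let $P[\pi_i=0]=1/(2-\kappa_i)$, and for $j>i$ we let
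$$P[\pi_i>d_j]=\begin{cases}\kappa_j&\text{if $i$ and $j$ are adjacent},\\ \kappa_{j+1}&\text{otherwise.}\end{cases}$$
The tail probabilities are nonincreasing, so this defines a distribution. Its encoding has polynomial length.

Since $2nd_{j-1}=d_j$, job $J_j$ is on time exactly if neither it nor any of its predecessors takes longer than $d_j$. Hence $s_j$ is the product of $P[\pi_i\le d_j]$ over these jobs. There are three possibilities.

- Some predecessor has a larger index. Then $s_j\le(4/7)^2<1/2$.
- Some predecessor has a smaller index and is adjacent to $j$. Then $s_j\le(1-\kappa_j)/(2-\kappa_j)<1/2$.
- Neither is the case. Then $s_j\ge(1-n\kappa_{j+1})/(2-\kappa_j)\ge1/2$.

The feasible schedules are therefore exactly the independent sets, listed in increasing order. For every $\theta>0$, it is NP-hard to approximate the maximum independent set within a factor $n^{1-\theta}$ (Zuckerman, 2007). This gives our last result.

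**Theorem 6.2** *For every $\theta>0$, it is NP-hard to approximate the maximum number of stochastically on time jobs within a factor $n^{1-\theta}$ if the minimum success probabilities must be met exactly. This holds even if they all equal $1/2$.*

In these instances, stretching the due dates by any factor below 2 changes no success probability. A slightly faster machine therefore cannot replace the tolerance in the probabilities.

## 7 Concluding remarks

Van den Akker and Hoogeveen asked how much of the deterministic dynamic programming approach survives when the processing times become stochastic. We have shown that it survives for all independent, nonnegative, finitely supported distributions, at a loss of $\varepsilon$ in the value and in the minimum success probabilities. The EDD-order is replaced by a plan of bounded width, and the total processing time by a summary of logarithmic size.

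The exponent in our running time is exponential in a power of $1/\varepsilon$, so the algorithm is not a practical method. We do not know whether the exponent can be made independent of $\varepsilon$. Our guarantee concerns the weight of the on time jobs, and it gives no ratio for the weight of the late jobs when that is very small. We also leave open the case in which the number of machines is part of the input, and the case in which the sequence may react to observed processing times.

## References

J.M. van den Akker and J.A. Hoogeveen (2004). *Minimizing the number of late jobs in case of stochastic processing times with minimum success probabilities.* Technical Report UU-CS-2004-067, Utrecht University.

S.J. Balut (1973). Scheduling to minimize the number of late jobs when set-up and processing times are uncertain. *Management Science* 19, 1283–1288.

Z. Barak and I. Talgam-Cohen (2026). Stochastic knapsack: semi-adaptivity gaps and improved approximation. arXiv:2602.24042.

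O. Ben-Eliezer and E. Yogev (2020). The adversarial robustness of sampling. *Proceedings of PODS*.

A. Bhalgat, A. Goel, and S. Khanna (2011). Improved approximation results for stochastic knapsack problems. *Proceedings of SODA*.

O.J. Boxma and F.G. Forst (1986). Minimizing the expected weighted number of tardy jobs in stochastic flow shops. *Operations Research Letters* 5, 119–126.

A. De (2018). Boolean function analysis meets stochastic optimization: an approximation scheme for stochastic knapsack. *Proceedings of SODA*. arXiv:1712.00918.

B.C. Dean (2005). *Approximation algorithms for stochastic scheduling problems.* Ph.D. thesis, MIT.

B.C. Dean, M.X. Goemans, and J. Vondrák (2008). Approximating the stochastic knapsack problem: the benefit of adaptivity. *Mathematics of Operations Research* 33, 945–964.

R.M. Karp (1972). Reducibility among combinatorial problems. In *Complexity of Computer Computations*, Plenum Press, 85–103.

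H. Kise and T. Ibaraki (1983). On Balut's algorithm and NP-completeness for a chance-constrained scheduling problem. *Management Science* 29, 384–388.

E.L. Lawler and J.M. Moore (1969). A functional equation and its application to resource allocation and sequencing problems. *Management Science* 16, 77–84.

L. Le Cam (1960). An approximation theorem for the Poisson binomial distribution. *Pacific Journal of Mathematics* 10, 1181–1197.

J. Li and W. Yuan (2013). Stochastic combinatorial optimization via Poisson approximation. *Proceedings of STOC*. arXiv:1211.1149.

J.M. Moore (1968). An n job, one machine sequencing algorithm for minimizing the number of late jobs. *Management Science* 15, 102–109.

M. Pinedo (1983). Stochastic scheduling with release dates and due dates. *Operations Research* 31, 559–572.

P. Raghavan (1988). Probabilistic construction of deterministic algorithms: approximating packing integer programs. *Journal of Computer and System Sciences* 37, 130–143.

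S. Sahni (1976). Algorithms for scheduling independent tasks. *Journal of the ACM* 23, 116–127.

N. Shrivastava, C. Buragohain, D. Agrawal, and S. Suri (2004). Medians and beyond: new aggregation techniques for sensor networks. *Proceedings of SenSys*.

D. Trietsch and K.R. Baker (2008). Minimizing the number of tardy jobs with stochastically-ordered processing times. *Journal of Scheduling* 11, 71–73.

D. Zuckerman (2007). Linear degree extractors and the inapproximability of Max Clique and Chromatic Number. *Theory of Computing* 3, 103–128.
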